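# An $O(n\log n)$ time algorithm with absolute worst-case performance ratio 3/2 for two-dimensional vector packing

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-dimensional vector packing, $n$ vectors from $[0,1]^2$ must be divided among as few bins as possible, each bin having capacity one in both coordinates. Kellerer and Kotov gave an $O(n\log n)$ time algorithm with absolute performance ratio 2. Smaller ratios have since been reached by much slower algorithms. We give a deterministic algorithm with absolute ratio $3/2$ that uses $O(n\log n)$ arithmetic operations and comparisons. The hidden constant is very large. No polynomial time algorithm has a smaller absolute ratio unless $P=NP$. We also show that, in the decision tree model, every ratio below 2 requires $\Omega(n\log n)$ time.

*Keywords:* Bin packing; Vector packing; Absolute performance ratio; Matching

## 1. Introduction

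*Bin packing* asks for a partition of numbers from $[0,1]$ into as few sets as possible, each of sum at most one. In *$d$-dimensional vector packing* the numbers are replaced by vectors from $[0,1]^d$, and the bound applies to every coordinate. We study the case $d=2$, abbreviated 2-DVPP. It arises, for instance, when jobs that need both processor time and memory are placed on identical servers. We write $n$ for the number of items and $C^*$ for the optimal number of bins.

Already in one dimension, a polynomial time algorithm with absolute ratio below $3/2$ would imply $P=NP$. Bin packing has an asymptotic approximation scheme [7], but the 2-DVPP has none unless $P=NP$; see Woeginger [13] and the corrected proof by Ray [12].

Kellerer and Kotov [9] obtained absolute ratio 2 in $O(n\log n)$ time and asked for a smaller ratio. Bansal, Caprara and Sviridenko [1] reached asymptotic ratio $1+\ln 2+\varepsilon$. Bansal, Eliáš and Khan [2] reached absolute ratio $3/2+\varepsilon$, using extensive enumeration and multi-budget matching. Kulik, Mnich and Shachnai [10] found a flaw in a further, asymptotic bound of [2], and gave a randomized algorithm with asymptotic ratio $4/3+\varepsilon$. Combined with the standard treatment of bounded $C^*$ (Step 1 below), their result yields absolute ratio $3/2$ in randomized polynomial time. It requires repeated solution of the configuration linear program. A linear time algorithm is known whose guarantee is good when all coordinates are small [11]. For unrestricted items we know of no earlier near-linear time algorithm with a ratio below 2, absolute or asymptotic.

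We prove that absolute ratio $3/2$ can be achieved deterministically in $O(n\log n)$ time (Theorem 1). Arithmetic operations and comparisons are counted at unit cost, and the hidden constant is far too large for practical use. The order $n\log n$ is optimal in the decision tree model (Theorem 2). We do not improve the asymptotic ratio of [10].

An example shows the difficulty. Take $3m$ items $(1/3+t_i,\,1/3-t_i)$ with $|t_i|\le 1/6$. Any two fit into a bin, and three fit exactly when their values $t_i$ sum to zero. If the items can be partitioned into such triples, then $C^*=m$, and pairing the items already uses up the allowance of $3C^*/2$ bins. Every further saving requires finding a zero-sum triple, and the obvious search spends linear time on each one. Now add a few other items. The usual rounding methods lose $\varepsilon C^*$ bins, and we have no quick way to recover that many.

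Our algorithm therefore keeps its losses proportional to a different quantity. Most bins of an optimal packing may resemble those of the example. If $k$ bins do not, these can be repacked into about $4k/3$ bins of a simple form, which saves $k/6$ against the allowance. We arrange that, up to an additive constant, all rounding losses are a small multiple of $k$ plus the number of triples that we actually find.

Several ingredients come from earlier work. The distinction between bins with slack and nearly full bins, and the use of matchings for bins with two large items, are from [2]. A linear program that combines configurations with matchings appears in [10]. Linear grouping is due to Fernandez de la Vega and Lueker [7], and rounding with few fractional items is used in [5]. Filling the space next to a big item in order of coordinate ratios goes back to [9]. Lemma 1 combines the familiar sweep for up-right matchings (cf. [8]), Bouchet's signed greedy method [3,4], and the merging of matchings along alternating paths (cf. [6]).

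## 2. Algorithm and analysis

Vectors are compared coordinatewise. A set of items *fits* if its sum is at most $(1,1)$. The *mass* of an item $b=(b^x,b^y)$ is $\mu(b)=b^x+b^y$, and $\mu(S)$ is the total mass of a set $S$. Items of mass zero are ignored.

As in [9], an item is *small* if it is at most $(1/2,1/2)$. Otherwise it is a *BigX*-, *BigY*- or *BigXY*-item, according to whether only its $x$-coordinate, only its $y$-coordinate, or both exceed $1/2$. An item is *minor* if it is at most $(1/3,1/3)$, and *major* otherwise. A bin holds at most four major items. Let $n_1$ be the number of major items.

The algorithm uses positive integers $G$ and $D$, and a number $\delta>0$ such that $1/\delta$ is a multiple of 36. These constants are chosen in the proof of Theorem 1. Put
$$\gamma=\delta^3/2,\qquad K=24/\gamma^2,\qquad L=36K/\delta .$$
Except in running times, $O(\cdot)$ hides only constants independent of $G$, $\delta$ and $D$. A subscript, as in $O_\delta(1)$, lists the parameters on which the constant may depend.

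An item is *tiny* if it is at most $(\delta,\delta)$, and *large* otherwise. A bin holds fewer than $2/\delta$ large items. The intervals $[0,\gamma],(\gamma,2\gamma],\dots$ on the two axes divide the large items into $1/\gamma^2$ *cells*. The *corner* of a cell is its upper right corner. Note that $1/4$, $1/3$ and $1/2$ are multiples of $\gamma$.

We use the following theorem of Zemel [14].

*For fixed $d$, consider a linear program in non-negative variables with $d$ arbitrary linear constraints and any number of constraints $\sum_{j\in J}z_j=1$ on pairwise disjoint sets $J$. It can be solved deterministically in time linear in the number of variables.*

In our applications each set $J$ describes the fractional assignment of one item, and its variables do not occur in the objective. If the assignment variables occur in $d'$ of the $d$ constraints, we may assume that at most $d'$ items are split. Indeed, given $d'+1$ split items, choose two positive variables of each. Some non-trivial transfer within these pairs preserves the $d'$ left-hand sides, and we continue it until a variable vanishes. Repeating this takes linear time in total.

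We first develop a procedure that the main algorithm calls a constant number of times. A *matching* is a family of disjoint pairs of items, each of which fits. If the items are partitioned into $q$ *types*, the vector $\chi(M)\in\mathbb Z^q$ counts the items of each type covered by the matching $M$.

**Lemma 1.** *Let $q$ be fixed.*

(a) *In $O(n\log n)$ time one can compute a list $\mathcal M$ of $2^q q!$ matchings such that, for every matching $M^*$, the vector $\chi(M^*)$ is within $\ell_1$-distance 1 of the convex hull of $\chi(\mathcal M)$.*

(b) *Given a convex combination of $\chi(\mathcal M)$, one can find in $O(n)$ time a matching $M$ with $\chi(M)$ within distance $O_q(1)$ of it.*

**Proof.** Let $S\subseteq U$ be sets of items. We first find a matching within $U$ that covers the largest possible number of items of $S$, up to an error of one.

Form a bipartite graph with a copy of $S$ on the left and a copy of $U$ on the right. Join $u$ and $v$ if $u+v\le(1,1)$, allowing $u=v$. Scan the left items by non-increasing $x$-coordinate, and match each item $u$ to an unused neighbour $v$ of largest $y$-coordinate, if there is one. With a search tree this takes $O(n\log n)$ time. The result is a maximum matching. Indeed, if a maximum matching of the remaining graph contains $uv'$ and $u'v$, these edges can be replaced by $uv$ and $u'v'$. If it misses $u$ or $v$, one edge can be replaced by $uv$. The size $\nu$ of the result bounds the number of items of $S$ covered by any matching within $U$.

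View the chosen edges as arcs on $U$. They form disjoint paths and cycles. On paths and even cycles, alternate arcs cover the tails of all arcs. An odd cycle, including a loop, contains a small item, since a cycle without small items alternates between *BigX* and *BigY*. Leave out one small item from each odd cycle, match the rest of the cycle, and pair up the omitted items. At least $\nu-1$ items of $S$ are now covered.

Next, fix an order of the types and a sign for each type. Let $\varphi_i(M)$ be the signed sum of the first $i$ entries of $\chi(M)$. Let $S$ consist of the positive types among the first $i$, and let $U$ consist of all items outside the negative types among the first $i$. Deleting a pair that is not contained in $U$ never decreases $\varphi_i$. Hence the construction above gives a matching $M_i$ with $\varphi_i(M_i)\ge\max\varphi_i-1$.

Start with $M=\emptyset$. For $i=1,\dots,q$, switch $M$ along all components of $M\triangle M_i$ that increase $\varphi_i$. Afterwards $\varphi_i(M)\ge\varphi_i(M_i)$. A switched component is a path, and each of its two ends changes $\varphi_i$ by $-1$, $0$ or $1$. The sum is positive, so neither change is negative. Thus no $\varphi_j$ with $j<i$ decreases. In the end $\varphi_i(M)\ge\max\varphi_i-1$ for all $i$. Let $\mathcal M$ contain this matching for every choice of order and signs.

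Let $w\in[-1,1]^q$. Order the types by non-increasing $|w_\tau|$ and use the signs of $w$. Then $w\cdot\chi$ is a non-negative combination of the $\varphi_i$ whose coefficients sum to at most one. So some $M\in\mathcal M$ has $w\cdot\chi(M)\ge w\cdot\chi(M^*)-1$. Part (a) follows by the separation theorem.

For (b), consider first $(1-\lambda)\chi(M)+\lambda\chi(M')$. Classify the paths of $M\triangle M'$ by their effect on $\chi$. There are $O(q^2)$ classes. In each class switch a fraction $\lambda$ of the paths, rounded down. The error is $O(q^2)$. Merging the members of $\mathcal M$ one at a time proves (b). □

Suppose now that the large items of an instance are partitioned into $q$ types. The *rounded size* of a large item is the coordinatewise maximum over its type. A *plan* distributes all items among bins of two kinds.

- A *pair* consists of exactly two large items that fit with their true sizes.
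- A *typed bin* holds large items and fractions of tiny items. Its load, computed with rounded sizes for the large items, is at most $(1,1)$. It is *safe* if this load is at most $(1-2\delta,1-2\delta)$.

Pairs and safe bins cost 1, and other typed bins cost $1+2\delta$. To *isolate* a large item is to give it a typed bin of its own. Tiny items of total mass $\sigma$ can be *set aside* in new safe bins at cost at most $2\sigma+1$.

A *pattern* $p$ is a multiset of types, possibly empty, together with a capacity that is at least its total rounded size. The capacity is either $(1-2\delta,1-2\delta)$, with price $c_p=1$, or $(1,1)$, with price $c_p=1+2\delta$. Let $r_p$ be the unused capacity and $p_\tau$ the multiplicity of type $\tau$. There are $O_{q,\delta}(1)$ patterns.

**Procedure P.** Compute the list $\mathcal M$ for the large items. Let $V_\tau$ be the set of items of type $\tau$. Solve the following program in non-negative variables, and round the solution as in the proof of Lemma 2.
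$$
\begin{aligned}
\min\quad&\sum_{M\in\mathcal M}|M|\lambda_M+\sum_p c_py_p\\
\text{s.t.}\quad&\sum_M\lambda_M=1,\\
&\sum_M\chi_\tau(M)\lambda_M+\sum_p p_\tau y_p\ge |V_\tau|-1&&\text{for each type }\tau,\\
&\sum_{s\text{ tiny}}z_{sp}\,s\le y_p\,r_p&&\text{for each pattern }p,\\
&\sum_p z_{sp}=1&&\text{for each tiny item }s.
\end{aligned}
$$

**Lemma 2.** *For fixed $q$, Procedure P takes $O(n\log n)$ time and returns a feasible packing. If a plan of cost $Z$ exists, the packing has at most $Z+O_{q,\delta}(1)$ bins.*

**Proof.** Zemel's theorem applies to the program. The pairs of a plan form a matching, so by Lemma 1(a) the optimal value is at most $Z+1/2$.

Replace $\lambda$ by one matching, using Lemma 1(b). Open $\lceil y_p\rceil$ bins for each pattern $p$ and fill their places with the unmatched large items. Only $O_{q,\delta}(1)$ large items remain, and only $O_{q,\delta}(1)$ tiny items are split between patterns. Each of these items gets its own bin.

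It remains to distribute the tiny items of a pattern $p$ among its $m=\lceil y_p\rceil$ bins. Let their sum be $W\ne0$. Divide them into three lists according to whether $s^xW^y-s^yW^x$ is positive, negative or zero. Consume the first two lists continuously and simultaneously, at rates for which these quantities cancel. Then consume the third list. At every moment the consumed part sums to a multiple of $W$, and at most two items are partly consumed.

Cut when the consumed part is $W/m,\,2W/m,\dots$. This gives $m$ parts of size $W/m\le r_p$, and each cut splits at most two items. If $c_p=1$, each bin has room for two more tiny items, which accommodates all split items. Otherwise we pack the split items $1/\delta$ at a time into at most $2\delta m+1$ new bins. The price $c_p$ covers these up to a constant. □

The main algorithm has five steps. It is run on the given instance and on its mirror image, in which the two coordinates are exchanged. The best packing found is returned. Step 1 deals with bounded $C^*$, and Step 2 collects disjoint triples of major items that fit. A major item is *free* as long as it belongs to no collected triple.

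1. If all items fit into one bin, return that bin. Otherwise, if the total mass is at most $2D$, do the following for $j=2,\dots,D-1$. Enumerate the assignments to $j$ bins of the items with a coordinate above $1/(2D)$. Try to extend each assignment fractionally to the other items, with at most $2j$ of them split. If this succeeds, move the split items to one extra bin and record the packing.

2. Scan the major items in any order. For each item $a$ that is still free, make the following trials until one succeeds. A *trial* with a free item $b'\ne a$ selects a free item $c'\notin\{a,b'\}$ of least $y$-coordinate subject to $c'^x\le1-a^x-b'^x$. If $c'$ exists and $\{a,b',c'\}$ fits, the trial succeeds and this triple is collected.
   - 2.1. For $i=0,\dots,L$, try a free item $b'\neq a$ of least $y$-coordinate subject to $b'^x\le i(1-a^x)/L$. Do the same with the coordinates exchanged.
   - 2.2. If $a$ is among the first $D$ items of the scan, try every free item $b'\ne a$.

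Let $g$ be the number of collected triples. With search trees that store subtree minima, a trial takes $O(\log n)$ time, so Step 2 takes $O(n\log n)$ time.

**Lemma 3.** *Step 1 takes $O(n)$ time. If $C^*<D$, it finds a packing with at most $3C^*/2$ bins.*

**Proof.** At most $4D^2$ items take part in the enumeration, and Zemel's theorem applies to each extension. The split items fit into one bin. For $2\le C^*<D$ we therefore obtain at most $C^*+1\le 3C^*/2$ bins. □

For the analysis, fix an optimal packing. Call one of its bins a *triangle* if it has exactly three major items, none of them a *BigXY*-item, whose sum exceeds $1-\delta$ in both coordinates. All other items of a triangle are tiny. The remaining bins are *ordinary*. Let there be $N$ triangles and $k$ ordinary bins, so that $C^*=N+k$.

Three major items that fit form an *easy triple* if they can be named $a,b,c$ so that
$$c\le b\qquad\text{or}\qquad 1-a^x-b^x-c^x\ge(1-a^x)/L,\tag{1}$$
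or so that the second condition holds with $y$ in place of $x$. A triangle is *easy* if its major items form an easy triple, and *hard* otherwise.

**Lemma 4.** (a) *The easy triangles and the ordinary bins with at least three major items together number at most $3g$.*

(b) $k\le 3C^*-n_1+6g$.

(c) *If $C^*\ge D$, then $k+g\ge D/9$.*

**Proof.** We claim that every easy triple meets a collected triple. Otherwise $a,b,c$ are all free when $a$ is scanned. By symmetry assume (1), and put $\alpha=1-a^x$.

If $c\le b$, take $i=L/2$ in Step 2.1. Since $c^x\le\alpha/2$, we get $b'^y\le c^y$. If $b'=c$, then $b$ completes the triple. Otherwise $c$ does, because $b'^x+c^x\le\alpha$ and $b'^y\le b^y$.

If the second condition holds, take $i$ with $b^x\le i\alpha/L\le\alpha-c^x$. Then $b'^y\le b^y$. Again $b$ completes the triple if $b'=c$, and $c$ does otherwise. In both cases the trial succeeds, which proves the claim.

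Every bin counted in (a) contains an easy triple. If it has four major items, omitting one leaves slack greater than $1/3$ in some coordinate. If it has three, one of them a *BigXY*-item, that item dominates the others. In any other ordinary bin with three major items, these leave slack at least $\delta\ge1/L$. This proves (a).

Let $k_j$ count the ordinary bins with $j$ major items. Then $3C^*-n_1\ge k_0+k_1+k_2-k_4$. Hence $k\le3C^*-n_1+k_3+2k_4$, and (b) follows from (a).

By Step 2.2, every triangle containing one of the first $D$ scanned items meets a collected triple. There are at most $3g$ such triangles. If $n_1\ge D$, this gives $D\le4k+9g$. Otherwise $C^*\le k+3g$. This proves (c). □

**Lemma 5.** *The major items of a hard triangle can be named so that $a^x>b^x>c^x$ and $a^y<b^y<c^y$. Then $b$ is small, and*
$$b^x>(1-a^x)/3,\qquad b^y>(1-c^y)/3 .$$
*The tiny items of the triangle have total $x$-coordinate less than $(1-a^x)/L$ and total mass less than $2/L$. If $a^x>2/3$, then $b^x<1/3<b^y$, $a^y<1/3$ and $c^y<2/3$.*

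**Proof.** None of the three items dominates another. This gives the orders and shows that $b$ is small. The slack left by the three items is less than $(1-a^x)/L$ in $x$ and less than $(1-c^y)/L$ in $y$, which bounds the tiny items. It also gives $2b^x>(1-a^x)(1-1/L)$, and likewise for $y$. If $a^x>2/3$, the major items $b$ and $c$ have $x$-coordinates below $1/3$, so their $y$-coordinates exceed $1/3$. □

Every triangle has a small major item. Choose one as its *spare*, taking $b$ in a hard triangle. The other two major items form its *core*. Any two spares fit together.

A hard triangle is *$x$-wide* if $a^x>2/3$, *$y$-wide* if $c^y>2/3$, and *central* otherwise. By Lemma 5 these cases are exclusive. Since the algorithm also runs on the mirror image, we may assume that there are at least as many $x$-wide as $y$-wide triangles.

Pair the spare of each $y$-wide triangle with the spare of a different $x$-wide triangle. These pairs and the cores of the central triangles are called *roomy*. They are disjoint, and their number $R$ equals the number of hard triangles that are not $x$-wide. By Lemma 5, every roomy pair has sum at most $(8/9,8/9)$, and neither of its items has a coordinate above $2/3$.

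We cannot afford new bins for the tiny items of all hard triangles. The roomy pairs will hold those of the central and $y$-wide triangles. For the $x$-wide triangles we attach tiny items to some large items in advance. For an item $h$ with $h^x<1$, define
$$\alpha_h=1-h^x,\qquad w_h(s)=\mu(s)+s^x/\alpha_h .$$
Call $w_h(s)$ the *$h$-weight* of $s$. A tiny item $s$ is *eligible* for $h$ if $w_h(s)\le\delta/12$.

3. List the items $h$ with $2/3<h^x<1$ and $h^y\le1/3$ by non-decreasing $\alpha_h$. For each *shift* $t=1,\dots,K$, construct an instance $I_t$ from the original one as follows.
   - 3.1. The items in positions $t,t+K,t+2K,\dots$ of the list are the *hosts*.
   - 3.2. Process the hosts in order. Attach to host $h$ unattached eligible items by non-decreasing ratio $s^x/\mu(s)$, until their total $h$-weight is at least $1/6$ or none is left.
   - 3.3. Merge each host with its attached items into one item.

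An item that is eligible for one host is eligible for all later hosts. Sorting and a heap therefore implement Step 3 in $O(n\log n)$ time.

The items attached to $h$ have $h$-weight at most $1/3$, so their sum is at most $(\alpha_h/3,\,1/3)$. In particular, the merged item fits into a bin. A host in a hard triangle is the item $a$ of an $x$-wide triangle, and by Lemma 5 its attached items sum to at most the spare $b$. Thus *the core of a hard triangle still fits after merging*. Also, an optimal bin contains at most one listed item, so it contains a host for at most one shift.

**Lemma 6.** *Fix a shift. Consider any fractional assignment of some tiny items to hosts for which they are eligible, in which each host $h$ receives $h$-weight at most $1/6$. Its mass is at most the mass attached in Step 3.2.*

**Proof.** We use induction on the number of hosts. Let $h$ be the first host, and order its eligible items as in Step 3.2. Among the assignments of maximum mass, take one whose vector of fractions assigned to $h$ is lexicographically largest.

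Suppose that $h$ receives part of an item $v$ but not all of an earlier item $u$. Exchange a small part of $v$ for a part of $u$ of the same $h$-weight. With $\theta_s=s^x/\mu(s)$ we have
$$w_h(s)=\mu(s)(1+\theta_s/\alpha_h),\qquad \theta_u\le\theta_v .$$
If the part of $u$ was unassigned, the assigned mass does not decrease. If it came from a later host $h'$, give the part of $v$ to $h'$, for which it is eligible. Since $\alpha_{h'}\ge\alpha_h$, the quotient $(1+\theta/\alpha_{h'})/(1+\theta/\alpha_h)$ is non-increasing in $\theta$. Hence the weight at $h'$ does not increase. Both cases contradict the choice of the assignment.

So $h$ receives only items from the set $A_h$ attached to it in Step 3.2. Deleting $h$ and $A_h$ lowers the mass of the assignment by at most $\mu(A_h)$. The induction hypothesis now applies. □

In all calls of Procedure P the merged hosts will form one type, and each other type will lie within a cell. The rounded size of a large item that is not a host is then at most the corner of its cell.

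**Lemma 7.** *Fix a shift. Suppose that a partial plan uses all but $r$ of the roomy pairs as pairs. Then the unattached tiny items of all triangles can be added at cost $O(\delta(k+g+r)+1)$.*

**Proof.** The item $a$ of every $x$-wide triangle is listed in Step 3. Assign the triangle to the first host at or after $a$. Each host gets at most $K$ triangles, and fewer than $K$ triangles stay unassigned. Let $T_h$ be the set of tiny items in the triangles assigned to $h$. By Lemma 5,
$$w_h(T_h)\le 3K/L=\delta/12 .$$
In particular, these items are eligible for $h$. Let $T$ be the union of the $T_h$, and let $F$ be the set of all other tiny items. Let $A_h$ be the set attached to $h$, and let $A$ be the union of the $A_h$.

Give each host $h$ all of $T_h$ and a fraction $1-\delta$ of each item of $A_h\cap F$. The resulting $h$-weight is at most
$$\delta/12+(1-\delta)(1/6+\delta/12)\le1/6 .$$
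Lemma 6 yields $\mu(A)\ge\mu(T)+(1-\delta)\mu(A\cap F)$, and hence $\mu(T\setminus A)\le\delta\mu(F)$.

The part of $F$ in hard triangles has mass at most $2(R+K)/L$. By Lemma 4(a), the rest of $F$ has mass at most $2(k+3g)$. So the unattached tiny items of hard triangles have mass at most
$$4(R+K)/L+2\delta(k+3g)\le\delta R+2\delta(k+3g)+1 .$$
The tiny items of easy triangles have mass at most $6\delta g$.

A roomy pair contains no host, and $8/9+2\gamma+\delta\le1-2\delta$. It can therefore become a safe bin that also holds tiny items of mass $\delta$, at no extra cost. Use the $R-r$ available roomy pairs in this way and set aside the rest. □

When we construct a plan below, we first ignore the attached items and treat the hosts like the other large items. At the end we isolate every host, except those that lie in the core of a hard triangle which is used as a pair. This gives a valid plan for the merged items and costs $O(1)$ per isolated host.

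The next step handles the case that $g$ is large compared with $k$.

4. Form $G$ disjoint *batches* of $g'=\lfloor g/G\rfloor$ collected triples each. For every batch and every shift $t$ do the following.
   - 4.1. Give each triple of the batch a bin. If it contains a host, give the items attached to that host one more bin.
   - 4.2. Pack the rest of $I_t$ by Procedure P. The hosts form one type, and the other large items are typed by their cells.

Let $C_1$ be the least number of bins obtained in Step 4.

**Lemma 8.** $\displaystyle C_1\le\frac32N-\frac{g}{2G}+O\Big(k+\frac g{G^2}+\delta g\Big)+O_\delta(1).$

**Proof.** Among the triangles with a *BigX*-item, take the $6g'$ in which this item has the largest $x$-coordinate, or all of them if there are fewer. Do the same for *BigY*-items and the $y$-coordinate. These at most $12g'$ triangles form the *reserve*.

A batch *hits* a triangle if it uses one of its items. Each triangle is hit by at most three batches, so we can fix a batch that hits at most $36g'/G$ reserve triangles. It hits at most $3g'$ triangles in all. By averaging, fix a shift for which the ordinary bins, easy triangles and hit triangles contain at most
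$$(k+3g+3g')/K=O(\delta(k+g))$$
hosts. This bounds both the extra bins in Step 4.1 and the number of hosts that we shall isolate. We now construct a plan for Step 4.2.

A triangle that is not hit uses its core as a pair and puts its spare into a pool. If a hit triangle retains two major items, they form a pair. If it retains one, call that item an *orphan*. There are at most $3g'/2$ orphans. Isolate those from reserve triangles. Of the others, put the small ones into the pool.

Consider a remaining *BigX*-orphan $u$. There are $6g'$ reserve triangles whose *BigX*-item has $x$-coordinate at least $u^x$, and at least $3g'$ of them are not hit. The spare of any of these fits with $u$, since both $y$-coordinates are at most $1/2$. The same holds for *BigY*-orphans. Thus each remaining orphan can be paired with a different spare from the pool.

Pair up the pool, keeping every roomy pair whose two items are still in it, and isolate at most one item. The batch takes at least $3g'-4k$ items from triangles. So we have formed at most $(3N-3g'+4k)/2$ pairs and isolated $O(g/G^2+1)$ items. Only $O(g')$ roomy pairs are missing. By Lemma 7, the tiny items of the triangles cost $O(\delta(k+g)+1)$.

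From the ordinary bins, isolate the remaining major items and set aside the remaining tiny items. Round their large minor items to the corners of their cells. These corners are at most $(1/3,1/3)$ and have total mass at most $3k$. Pack them by Next Fit, which closes a bin only when its mass exceeds $2/3$. The ordinary bins thus cost $O(k+1)$.

Add the $g'$ bins of the batch, apply Lemma 2, and use $g'\ge g/G-1$. □

In the remaining case the saving must come from the ordinary bins. Call a bin *$x$-exact* if its contents, which may include fractions of tiny items, still fit after the $y$-coordinate of each large item is raised to that of the corner of its cell. Define *$y$-exact* symmetrically.

**Lemma 9.** *After fractions of tiny items of total mass at most $2\delta k$ are removed, the contents of the ordinary bins can be distributed among at most $4k/3+6$ bins, each of which is a pair, $x$-exact or $y$-exact.*

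**Proof.** Suppose that the large items of a bin leave slack $\sigma\ge\delta$ in some coordinate, say $y$. Raising their $y$-coordinates adds at most $2\gamma/\delta=\delta^2\le\delta\sigma$. The bin becomes $x$-exact when a fraction $\delta$ of each tiny item is removed.

In every other ordinary bin the tiny items have mass less than $2\delta$, and we remove them. If one large item is left, the bin is $x$-exact. If two are left, it is a pair. If at least three are left, we claim that the bin contains a large minor item, or major items $u,v$ with
$$2u^x+v^x\le1,\qquad u^y\le1/4,\qquad v^y\le1/2,\tag{2}$$
or major items satisfying the mirror image of (2).

Assume that it has no large minor item. Since it is not a triangle, there are two cases.

First, it may consist of a *BigXY*-item and two other major items. These two cannot both exceed $1/3$ in the same coordinate. Name them so that $u^x>1/3$ and $v^y>1/3$. Then $u^y<1/6$, $v^y<1/2$ and $u^x+v^x<1/2$, which gives (2).

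Second, it may consist of four major items. Name them so that $1/3<a^x\le b^x$ and $1/3<c^y\le d^y$. If $a^y\le1/4$, then $(u,v)=(a,c)$ satisfies (2). If $c^x\le1/4$, then $(c,a)$ satisfies its mirror image. Otherwise $b\le(5/12,1/12)$ and $d\le(1/12,5/12)$, so $(b,d)$ satisfies (2). This proves the claim.

Divide the bins of each of the three kinds in the claim into sets of three. From each set we take one large item per bin and put these items into a fourth bin. For the first kind we take three minor items, which form an $x$-exact bin. For bins satisfying (2), number them so that $v_3^x$ is least, and take $u_1,u_2,v_3$. Then
$$u_1^x+u_2^x+v_3^x\le\frac{1-v_1^x}2+\frac{1-v_2^x}2+v_3^x\le1 .$$
The raised $y$-coordinates sum to at most $1/4+1/4+1/2$, so the new bin is $x$-exact. The third kind is symmetric.

At most six bins are left over, and from each of them we move one large item to a new bin. Every bin that has lost a large item has slack at least $\delta$ in some coordinate. It is therefore $x$-exact or $y$-exact. □

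Linear grouping of all large items would lose a fraction of $N$. The last step groups only a set of $O_\delta(\kappa)$ extreme items, where $\kappa$ is an estimate of $k$ obtained from Step 4.

5. Put
$$\kappa=\max\{1,\;2C_1-n_1+6g\},\qquad\rho=2\kappa/\delta,\qquad\Delta=\lceil\delta\gamma^2\kappa\rceil .$$
   - 5.1. Sort the original items of each cell by $x$ and by $y$. Mark the first $\rho$ and the last $\rho$ items in both orders, or all items if there are fewer than $\rho$.
   - 5.2. In each cell, cut the marked items, in $x$-order, into consecutive *$x$-groups* of $\Delta$ items. The last group may be smaller. Form *$y$-groups* likewise.
   - 5.3. For every shift $t$, pack $I_t$ by Procedure P. A marked item is typed by its cell, its $x$-group and its $y$-group. The unmarked items of a cell form one type. The hosts are taken out of these types and form a type of their own.

A cell has at most $\lceil4\rho/\Delta\rceil=O_\delta(1)$ groups in each order, so there are $O_\delta(1)$ types. Let $C_2$ be the least number of bins obtained in Step 5.

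**Lemma 10.** *If $k\le\kappa$, then*
$$C_2\le\frac32N+\frac43k+O(\delta(g+\kappa))+O_\delta(1).$$

**Proof.** Averaged over the shifts, at most $(k+3g)/K$ hosts lie outside hard triangles. At most $4\rho/\gamma^2$ items are marked, so on average at most $4\rho/(\gamma^2K)=\rho/6$ marked items lie in optimal bins that contain a host. By Markov's inequality, we can fix a shift for which both numbers are at most three times these bounds.

Repack the ordinary bins by Lemma 9, omitting attached tiny items and setting aside the removed ones. Give every resulting bin that is not a pair one fixed label, $x$-exact or $y$-exact. Use the core of each triangle as a pair and put its spare into a pool. We turn this arrangement into a plan in two stages.

*Replacing unmarked items.* Let $u$ be an unmarked large item in an $x$-exact bin; $y$-exact bins are treated symmetrically. The cell of $u$ has more than $\rho\ge2k/\delta$ items, so it contains an item of a triangle. Hence all its items are major and none is a *BigXY*-item. In particular, there are at most $4k$ such items $u$ in total. We replace them one at a time, using at most two triangles for each.

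Call a triangle *available* if it contains no host and has not yet been used. Consider any $\rho$ marked items in the cell of $u$. At most $4k$ of them come from ordinary bins, at most $24k$ from used triangles, and at most $\rho/2$ from triangles with a host. Since $\rho/2\ge36\kappa>28k$, one of them lies in an available triangle.

Choose such an item $v$ among the first $\rho$ items of the cell in $x$-order, and put it in the place of $u$. Since $v^x\le u^x$, the bin stays $x$-exact. The other two major items of the triangle of $v$ now form a pair, and that triangle no longer contributes to the pool.

If $u$ is small, add it to the pool. If $u$ is a *BigX*-item, choose another available triangle that contains one of the last $\rho$ items of the cell in $x$-order. That item has $x$-coordinate at least $u^x$, so the spare of this triangle fits with $u$. Take the spare from the pool and pair it with $u$. For a *BigY*-item use the $y$-order instead.

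After all replacements, pair up the pool as in Lemma 8. Exactly $3N$ large items lie outside the bins from Lemma 9, and all but at most one of them are in pairs. Only $O(k)$ roomy pairs are missing, and the cores of all triangles with a host are intact.

*Linear grouping.* Fix a cell, and let $u_1,\dots,u_l$ be its items in $x$-exact bins, in $x$-order. All of them are now marked. Isolate the last $\min\{l,\Delta\}$ items, and for $i>\Delta$ put $u_{i-\Delta}$ in the former place of $u_i$. The item $u_{i-\Delta}$ belongs to an earlier $x$-group than $u_i$, so its rounded $x$-coordinate is at most $u_i^x$. Its rounded $y$-coordinate is at most that of the corner of the cell.

Do this for all cells, and symmetrically for the $y$-exact bins. All these bins become valid typed bins. The number of isolated items is at most $2\Delta/\gamma^2\le2\delta\kappa+O_\delta(1)$.

Finally, add the tiny items of the triangles by Lemma 7, and isolate the $O(\delta(k+g))$ hosts that do not come from hard triangles. The plan costs at most
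$$\frac32N+(1+2\delta)\frac43k+O(\delta(k+g+\kappa))+O_\delta(1).$$
Since $k\le\kappa$, Lemma 2 completes the proof. □

We can now combine the two estimates.

**Theorem 1.** *There are constants $G$, $\delta$ and $D$ for which the algorithm packs every instance of the 2-DVPP into $C^H\le\frac32C^*$ bins. It is deterministic and uses $O(n\log n)$ arithmetic operations and comparisons.*

**Proof.** Procedure P is called a constant number of times, each time with a bounded number of types. All other work also takes $O(n\log n)$ time.

Let $c\ge1$ be an absolute constant that is valid for the terms $O(\cdot)$ in Lemmas 8 and 10. Put $G=\lceil8c\rceil$ and $c'=2c+28Gc$. Choose $\delta$ with
$$\delta\le\frac1{8cG}\qquad\text{and}\qquad\delta\le\frac1{12cc'} .$$
The terms $O_\delta(1)$ are now bounded independently of $D$, which is chosen last. By Lemma 3 we may assume $C^*\ge D$.

Lemma 8 gives
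$$C_1\le\frac32N-\frac g{4G}+ck+O_\delta(1).\tag{3}$$
If $C_1\le\frac32C^*$, we are done. Otherwise Lemma 4(b) gives $k\le\kappa$, so Lemma 10 applies. Moreover $C_1>\frac32N$, and (3) yields
$$g\le4Gck+O_\delta(1).\tag{4}$$
Since $n_1\ge3N$, inequality (3) also yields $\kappa\le2ck+6g+O_\delta(1)$. Hence $g+\kappa\le c'k+O_\delta(1)$, and Lemma 10 gives
$$C_2\le\frac32N+\frac43k+\frac k{12}+O_\delta(1)=\frac32C^*-\frac k{12}+O_\delta(1).\tag{5}$$

By Lemma 4(c) and (4),
$$D/9\le(1+4Gc)k+O_\delta(1).$$
For a sufficiently large constant $D$, this forces $k/12$ to exceed the last term of (5). Then $C_2\le\frac32C^*$. □

For the lower bound on the running time, model a deterministic algorithm on $n$ items as a *decision tree*. Each inner node tests the sign of an arbitrary function of the input, and each leaf names a partition of the item indices into bins. The algorithm of Theorem 1 has this form.

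**Theorem 2.** *Every decision tree algorithm for the 2-DVPP with absolute or asymptotic ratio less than 2 makes $\Omega(n\log n)$ tests in the worst case.*

**Proof.** Let $n=2m$; for odd $n$ add a zero item. For a permutation $\pi$ of $\{1,\dots,m\}$, take the items
$$a_i=\Big(\frac35+\frac i{10m},\ \frac25-\frac i{10m}\Big),\qquad b_i=(1,1)-a_{\pi(i)}\qquad(i=1,\dots,m).$$
The only pairs that fit are $\{a_{\pi(i)},b_i\}$, so $C^*=m$. For some fixed $\eta>0$ and all large $m$, the algorithm uses at most $(2-\eta)m$ bins. Its packing then contains at least $r=\lceil\eta m\rceil$ pairs, so it is feasible for at most $(m-r)!$ permutations. The tree has at least $m!/(m-r)!\ge r!$ leaves, and its depth is at least $\log_3 r!=\Omega(n\log n)$. □

## 3. Conclusions

Two-dimensional vector packing can be approximated with absolute ratio $3/2$ in deterministic $O(n\log n)$ time. The ratio is best possible in polynomial time unless $P=NP$, and the order of the running time is best possible for decision trees. In contrast to the algorithm of Kellerer and Kotov, ours has enormous constants, and a practical algorithm with the same guarantee remains to be found. We also leave open whether an asymptotic ratio below $3/2$ is possible in near-linear time. On the example from the introduction, such an algorithm would have to find linearly many disjoint zero-sum triples.
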